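# Maximum Likelihood for Partially Observed McKean–Vlasov Diffusions: An Entropy Criterion and a Ceiling on the Number of Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when maximum likelihood is consistent for a McKean–Vlasov diffusion on the torus, observed in Gaussian noise at times $1,\dots,T$. The coefficients are only assumed Lipschitz and elliptic. The estimator is consistent for every observation function and every noise level if and only if the family of mean-field flows has zero entropy. This covers gradient models and the Kuramoto model, on both sides of their phase transitions. With positive entropy the estimator can fail even when the true law converges to a stable equilibrium. We then study the likelihood in which the law is replaced by $N$ particles. At a stable parameter its maximizer is consistent, whatever the entropy, if $N\to\infty$ and $\log N=o(T)$. This growth condition is sharp. In a smooth, identifiable, one-parameter model the exact estimator is inconsistent and the approximate one is consistent, so that removing the particle bias destroys consistency.

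## 1 Introduction

The drift of a McKean–Vlasov (MV) diffusion depends on the law of the solution. When one trajectory is observed with noise, the likelihood is intractable. Jasra, Maama and Tempone [8], extending [2], replace the law by a time-discretized particle system and build a randomized multilevel method for the resulting likelihood. Bayesian versions appear in [9, 17]. In [8] the target is the maximum likelihood estimator (MLE) of the exact model. The distance to it is treated as a bias which is expected to be small, and whose rate is left open.

Two questions underlie this programme. Does the exact MLE recover the parameter from a long record? Does a more accurate approximation of it give a better estimator?

The classical theory of hidden Markov models [12, 5] does not settle the first question. The hidden process is time-inhomogeneous, and its transition kernels are driven by a nonlinear flow that depends on the parameter. The asymptotic results for MV models that we know of either increase the amount of data over a fixed horizon [4, 16], or increase the horizon under ergodicity or stability conditions [7, 19, 20].

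The closest earlier work concerns deterministic signals. McGoff and Nobel [14] fit orbits of dynamical systems to noisy data by minimizing an empirical risk over the parameter and the initial state. They prove consistency for families of zero entropy. They also prove that, in large noise, least squares can fail at a zero-entropy member of a positive-entropy family. The link between entropy and Gaussian width that we use is theirs. The irregularity of chaotic likelihoods, and its smoothing by process noise, are also familiar in applications [3, 6].

The contributions of this article are the following.

- We give a necessary and sufficient condition for consistency of the exact MLE in partially observed MV models (Theorem 3.1).
- We show that the particle likelihood is protected from this failure when the number of particles is subexponential in $T$, and not beyond (Theorem 3.2).
- We construct a model in the class of [8] in which the particle bias does not vanish, and is what makes the estimator consistent (Theorem 4.1 and Corollary 4.1).

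In contrast with [14], our signal is random, it is integrated out of the likelihood, and its initial state is known. Thus the failure occurs for a correctly specified marginal likelihood with a single unknown real number. Moreover, when the noise level is estimated, it occurs at every value of the drift parameter, which gives an exact dichotomy. We know of no earlier counterpart to the second and third results.

Section 2 sets out the problem, Section 3 states the general results, and Section 4 presents the example. All proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 Model

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Let $\mathcal P$ be the compact space of probability measures on $\mathbb T^d$, with the Wasserstein-1 distance $\mathsf d$. For $\theta$ in a compact set $\Theta\subset\mathbb R^{d_\theta}$ and a known point $x_0$, consider

$$dX_t=b_\theta(X_t,\mu_{t,\theta})\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\tag{2.1}$$

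where $\mu_{t,\theta}$ is the law of $X_t$ and

$$b_\theta(x,\mu)=a_\theta\Big(x,\int\xi_\theta(x,x')\,\mu(dx')\Big).$$

The function $\xi$ may be vector-valued. The following assumption is in force throughout.

**(D1)** The functions $a,\xi,\sigma$ are jointly Lipschitz in all their arguments, including $\theta$, and $\sigma(x)\sigma(x)^\top$ is positive definite for every $x$.

Then $b$ is bounded and Lipschitz in $(\theta,x,\mu)$, and the equation is well posed from any initial law $\nu$ [21]. We write $\Phi_{\theta,t}\nu$ for the law at time $t$, so that $\mu_{t,\theta}=\Phi_{\theta,t}\delta_{x_0}$.

A *sensor* is a Lipschitz map $h:\mathbb T^d\to\mathbb R^{d_y}$ with $|h|\le1$. The observations are

$$Y_k=h(X_k)+\tau Z_k,\qquad k=1,\dots,T,$$

where the $Z_k$ are independent standard Gaussian vectors, independent of $X$. The parameter is $\vartheta=(\theta,\tau)\in\Theta\times[\tau_-,\tau_+]$, with $0<\tau_-\le\tau_+<\infty$. The case $\tau_-=\tau_+$ is that of a known noise level.

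The true value is $\vartheta_0=(\theta_0,\tau_0)$, and the true law is $\mathbb P$. We write $p_\vartheta$ for the density of $Y=(Y_1,\dots,Y_T)$. The MLE $\widehat\vartheta_T=(\widehat\theta_T,\widehat\tau_T)$ is any measurable maximizer of $p_\vartheta(Y)$.

### 2.2 Time Discretization and Particle Approximation

Take $N\in\mathbb N$ and a step $\Delta=2^{-l}\le1/N$. Put $\underline t=\Delta\lfloor t/\Delta\rfloor$. With independent Brownian motions, and all particles started at $x_0$, let

$$dX^i_t=b_\theta(X^i_{\underline t},\mu^N_{\underline t})\,dt+\sigma(X^i_{\underline t})\,dW^i_t,\quad 0\le i\le N,\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t}.\tag{2.2}$$

The *particle likelihood* $p^N_\vartheta$ is the density of $(h(X^0_k)+\tau Z_k)_{k\le T}$, and $\widehat\vartheta^N_T$ is any measurable maximizer of $p^N_\vartheta(Y)$. This is the modified likelihood of [8, Section 3.3.1]. The choice made there at the finest level, $N=L^2$ and $\Delta=2^{-L}$, satisfies $\Delta\le1/N$ for $L\ge4$.

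We let $N=N_T$ depend on $T$. The exact model is included as $N=\infty$, $\Delta=0$, $\underline t=t$, $\mu^\infty_t=\mu_{t,\theta}$.

### 2.3 Consistency and Stability

As usual, consistency is meant up to parameters with the same stationary behaviour. Under $\mathbf P_{\theta,x,\nu}$, let $X$ start at $x$ and have drift $b_\theta(X_t,\Phi_{\theta,t}\nu)$ and diffusion coefficient $\sigma$. Then $(X_k,\Phi_{\theta,k}\nu)_{k\ge0}$ is a Feller chain on $\mathbb T^d\times\mathcal P$.

Let $\mathcal S_\theta$ be the set of laws of $(h(X_k))_{k\ge1}$ obtained by starting this chain from a stationary distribution. Let $\mathcal O$ be the closure of $\{\mu_{k,\theta_0}:k\ge0\}$. Let $\mathcal S^0\subset\mathcal S_{\theta_0}$ be the nonempty subset arising from stationary distributions on $\mathbb T^d\times\mathcal O$. Set

$$[\theta_0]=\{\theta\in\Theta:\mathcal S_\theta\cap\mathcal S^0\neq\emptyset\}.$$

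If each flow has a globally attracting equilibrium, this is the usual class of parameters with the same stationary signal law. An estimator is *consistent* if its distance to $[\theta_0]\times\{\tau_0\}$ tends to zero almost surely.

We call $\theta_0$ *stable* if there are an equilibrium $\bar\mu$ of $\Phi_{\theta_0}$ and $\rho>0$ such that

$$\lim_{t\to\infty}\sup_{\nu\in\mathcal B}\mathsf d(\Phi_{\theta_0,t}\nu,\bar\mu)=0,\qquad \mathcal B=\{\delta_{x_0}\}\cup\{\nu:\mathsf d(\nu,\bar\mu)\le\rho\}.$$

Other equilibria may exist, and nothing is required of other parameter values.

### 2.4 Entropy

Let $\mathcal N(\epsilon,T)$ be the largest size of a subset of $\Theta$ in which any two distinct elements satisfy $\max_{1\le k\le T}\mathsf d(\mu_{k,\theta},\mu_{k,\theta'})>\epsilon$. The upper and lower entropies of the model are

$$\overline{\mathsf H}=\sup_{\epsilon>0}\limsup_{T\to\infty}\frac{\log\mathcal N(\epsilon,T)}T,\qquad \underline{\mathsf H}=\sup_{\epsilon>0}\liminf_{T\to\infty}\frac{\log\mathcal N(\epsilon,T)}T.$$

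Replacing $\mathsf d(\mu,\mu')$ by $|\mu(h)-\mu'(h)|$ defines $\overline{\mathsf H}(h)$ and $\underline{\mathsf H}(h)$. These quantities concern only the deterministic flows of laws.

## 3 Theory

### 3.1 The Exact Likelihood

Let $\mathcal T\subset\mathbb N$ be infinite. We say that an estimator $(\widetilde\theta_T,\widetilde\tau_T)$ *overfits along* $\mathcal T$ if both of the following hold almost surely, with limits taken along $\mathcal T$.

- **(a)** If $\tau_-<\tau_0$, then $\limsup\widetilde\tau_T<\tau_0$.
- **(b)** If $\theta_0$ is stable, then $\liminf|\widetilde\theta_T-\theta_0|>0$.

Property (b) also applies when the noise level is known.

**Theorem 3.1.**

1. *If $\overline{\mathsf H}=0$, the MLE is consistent for every sensor, every interval $[\tau_-,\tau_+]$ and every $\vartheta_0$.*
2. *If $\overline{\mathsf H}>0$, there is a sensor with $\overline{\mathsf H}(h)>0$. For any such sensor there are $\tau_1<\infty$ and an infinite set $\mathcal T$ such that the MLE overfits along $\mathcal T$ for every $\theta_0$, every $\tau_0>\tau_1$ and every interval $[\tau_-,\tau_+]$ containing $\tau_0$. If $\underline{\mathsf H}(h)>0$, one can take $\mathcal T=\mathbb N$.*

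*In particular, the MLE is consistent for all sensors, noise intervals and true parameters if and only if $\overline{\mathsf H}=0$.*

**Corollary 3.1.** *If every map $\Phi_{\theta,1}:\mathcal P\to\mathcal P$ has zero topological entropy, the MLE is consistent. This holds in the following cases, with $\sigma$ a positive scalar constant:*

1. *$b_\theta(\cdot,\mu)=-\nabla V_\theta-\nabla U_\theta*\mu$, with $V_\theta,U_\theta$ smooth and $U_\theta$ even;*
2. *the Kuramoto model $b_\theta(x,\mu)=\omega+K\int\sin(x-x')\mu(dx')$, with $\theta=(\omega,K)$ in any compact subset of $\mathbb R^2$.*

No uniqueness of equilibrium or rate of convergence is needed. Critical parameters and rotating waves are included.

### 3.2 The Particle Likelihood

**Theorem 3.2.** *Let $N=N_T\to\infty$.*

1. *If $\log N_T=o(T)$ and $\theta_0$ is stable, then $\widehat\vartheta^N_T$ is consistent for every sensor, every noise interval and every $\tau_0$. No assumption on the entropy is needed.*
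2. *If $\limsup_T T^{-1}\log N_T>0$ and $\underline{\mathsf H}(h)>0$, there are $\tau_1<\infty$ and an infinite set $\mathcal T$ such that $\widehat\vartheta^N_T$ overfits along $\mathcal T$ for every $\theta_0$, every $\tau_0>\tau_1$ and every noise interval containing $\tau_0$.*

*Hence, if $\underline{\mathsf H}(h)>0$ and $\theta_0$ is stable, the particle estimator is consistent for all noise levels and noise intervals if and only if $\log N_T=o(T)$.*

### 3.3 Discussion of the Results

With positive entropy, varying $\theta$ produces exponentially many distinct mean paths. One of them correlates with the noise and gains a log-likelihood of order $T/\tau_0$. Having the wrong long-run statistics costs only $O(T/\tau_0^2)$. A single parameter thus acts like the growing collection of nuisance parameters in the Neyman–Scott problem [15].

Averaging over the particles changes this. The function $T^{-1}\log p^N_\vartheta$ has Lipschitz constant $O(\sqrt N)$ in $\vartheta$, however sensitive the flow is. The maximization is then effectively over a number of candidates polynomial in $N$.

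These results bear on the bias question of [8]. If $\overline{\mathsf H}=0$, $\theta_0$ is stable and $[\theta_0]=\{\theta_0\}$, then $\widehat\vartheta^N_T-\widehat\vartheta_T\to0$ for any subexponential $N_T\to\infty$, however slow. With positive entropy this can fail for every such sequence.

The results have limits. The state space is compact and the observation noise is Gaussian. The negative statements require sufficiently large noise, with a threshold that in Theorem 3.2 depends on $(N_T)$. Theorem 3.2(1) does not cover a periodic or chaotic true law. Finally, we study global maximizers, and not the stochastic approximation and finite-difference steps by which [8] seeks them.

## 4 An Example

We show that the failure occurs with smooth coefficients, a scalar interaction $\xi$ as in [8], and a scalar parameter. The moments of the law will follow an Anosov flow up to a small error. Realizing prescribed flows inside parabolic equations is an established idea; see [18].

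### 4.1 Model

Let $e^{\pm\lambda}$, $\lambda>0$, be the eigenvalues of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, and let $(z_1,z_2)$ be coordinates in an eigenbasis. Give $\widetilde M=\mathbb R^3$ the metric

$$e^{2\lambda s}dz_1^2+e^{-2\lambda s}dz_2^2+ds^2.$$

The translations by the integer lattice and the map $(z_1,z_2,s)\mapsto(e^{-\lambda}z_1,e^{\lambda}z_2,s+1)$ are isometries that preserve $\partial_s$. The quotient by the group they generate is a compact manifold $M$, the usual suspension of the matrix.

Embed $M$ smoothly in $\mathbb R^6$. Let $\mathcal U$ be a small closed tubular neighbourhood, with nearest-point projection $\Pi$. On $\mathcal U$ define

$$F(v)=\big(D\Pi(v)|_{T_{\Pi v}M}\big)^{-1}\partial_s-(v-\Pi v).$$

Then

$$D\Pi(v)F(v)=\partial_s,\qquad\langle v-\Pi v,F(v)\rangle=-|v-\Pi v|^2.\tag{4.1}$$

Lemma A.8 below provides a smooth curve $\gamma:[0,3]\to M$ and a tolerance $\eta>0$. By Stone–Weierstrass there are finitely many vectors $w_i\in\mathbb R^6$ and sinusoids $g_i:\mathbb R\to\mathbb R^6$ such that

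$$\sup_{v\in\mathcal U}\Big|F(v)+\frac v2-\sum_ig_i(\langle w_i,v\rangle)\Big|\le\frac\eta3.\tag{4.2}$$

Choose smooth functions $\chi_i\ge0$ on $\mathbb T$ with disjoint supports and mean one under the uniform law. Choose a smooth $w:\mathbb T\to\mathbb R^6$ equal to $w_i$ on the support of $\chi_i$. Put $g(x,u)=\sum_i\chi_i(x)g_i(u)$. Let $\psi:[0,3]\to[0,1]$ be smooth, vanish only at $0$, and equal $1$ on $[1,3]$.

Take $d=7$, with coordinates $x^{(0)},\dots,x^{(6)}$, together with $\Theta=[0,3]$, $x_0=0$ and $\sigma=\mathrm{diag}(\varsigma,1,\dots,1)$. Define

$$
\begin{aligned}
\xi_\theta(x,x')&=\big\langle w(x^{(0)}),\ \gamma(\theta)+\epsilon^{-1}(\sin x'^{(j)})_{1\le j\le6}\big\rangle,\\
a^{(0)}_\theta(x,u)&=\theta,\\
a^{(j)}_\theta(x,u)&=\epsilon\,\psi(\theta)\,\frac{\cos x^{(j)}}{\cos^2x^{(j)}+\zeta^2}\Big(g^{(j)}(x^{(0)},u)-\tfrac12\gamma^{(j)}(\theta)\Big),\qquad1\le j\le6.
\end{aligned}\tag{4.3}
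$$

The sensor records all the phases: $h(x)=7^{-1/2}(\cos x^{(j)},\sin x^{(j)})_{0\le j\le6}$.

### 4.2 Results

**Theorem 4.1.** *There are positive constants $\varsigma,\zeta,\epsilon,\theta_1$ for which the model (4.3) has the following properties.*

1. *$\underline{\mathsf H}(h)>0$.*
2. *Every $\theta_0\in[0,\theta_1]$ is stable. Its equilibrium attracts all initial laws exponentially fast.*
3. *For every $\theta_0\in\Theta$, $[\theta_0]=\{\theta_0\}$. At every noise level an explicit estimator has error $O_{\mathbb P}(T^{-1/2})$.*

The next statement follows at once from Theorems 3.1, 3.2 and 4.1.

**Corollary 4.1.** *In this model let $\theta_0\in[0,\theta_1]$, let $\tau_0$ be known, and let $N_T\to\infty$.*

1. *For all sufficiently large $\tau_0$, $\liminf_T|\widehat\theta_T-\theta_0|>0$ almost surely.*
2. *$\widehat\theta^N_T\to\theta_0$ almost surely for every $\tau_0$ if and only if $\log N_T=o(T)$.*
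3. *If $\log N_T=o(T)$ and $\tau_0$ is sufficiently large, then $\liminf_T|\widehat\theta^N_T-\widehat\theta_T|>0$ almost surely.*

For fixed $T$, Lemma A.1 gives $p^N_\vartheta(Y)\to p_\vartheta(Y)$ uniformly in $\vartheta$ as $N\to\infty$. So the particle estimator approaches the set of exact maximizers, and the limits in $N$ and $T$ cannot be interchanged.

## Appendix A. Theoretical Results

### A.1 Structure and Notation

Section A.2 lists the results that we quote, and Section A.3 contains the technical lemmas. The main proofs are in Sections A.4–A.6.

The constant $C$ may depend on the model, the sensor and $\tau_\pm$. It does not depend on $T,N,\Delta$, on the parameters, or on auxiliary small numbers, unless this is indicated. Put $\kappa=1/(2d+2)$ and $R(y)=T+|y|^2$. Almost surely $R(Y)\le CT$ for all large $T$.

For a deterministic flow of measures $\nu_\cdot=(\nu_t)$, let $p^\Delta_{\vartheta,\nu_\cdot}$ be the density of the observations when the hidden process solves

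$$dX_t=b_\theta(X_{\underline t},\nu_{\underline t})\,dt+\sigma(X_{\underline t})\,dW_t,\qquad X_0=x_0.$$

Thus $p_\vartheta=p^0_{\vartheta,\mu_{\cdot,\theta}}$ and $p^N_\vartheta=\mathbb E_\theta[p^\Delta_{\vartheta,\mu^N}]$, where $\mathbb P_\theta,\mathbb E_\theta$ refer to (2.2). A single measure also denotes the corresponding constant flow. Set

$$D_T(\nu_\cdot,\nu'_\cdot)=\Big(\frac1T\int_0^T\mathsf d(\nu_{\underline t},\nu'_{\underline t})^2dt\Big)^{1/2}.$$

### A.2 Quoted Results

**(R1)** [1] For Lipschitz, uniformly elliptic $\sigma$ and a bounded, possibly time-dependent drift, the unit-time transition density on $\mathbb T^d$ lies between two positive constants. These depend only on $\sigma$ and the bound on the drift.

**(R2)** [10, Theorem 1] For bounded Lipschitz coefficients on $\mathbb R^d$ and uniformly elliptic $\sigma$, the unit-time densities of the diffusion and of its Euler scheme differ by at most $\omega(\Delta)e^{-c|x-x'|^2}$, where $c>0$ and $\omega(\Delta)\to0$ as $\Delta\to0$.

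**(R3)** [11] Let $Z$ be a standard Gaussian vector. Let $u^1,\dots,u^J$ have norms at most $B$ and mutual distances at least $s$, and put $S=\max_j\langle Z,u^j\rangle$. Then $\mathbb ES\ge cs\sqrt{\log J}$ for a universal $c>0$, and $\mathbb P(S<\mathbb ES-t)\le e^{-t^2/(2B^2)}$.

**(R4)** [22] The topological entropy of a continuous map of a compact metric space is the supremum of the entropies of its ergodic invariant measures.

### A.3 Technical Results

The first lemma is the standard coupling estimate of [21], with arbitrary initial configurations.

**Lemma A.1.** *Let $X$ and $X'$ have laws $\mathbf P_{\theta,x,\nu}$ and $\mathbf P_{\theta',x',\nu'}$ and be driven by the same Brownian motion. Then*

$$\mathsf d(\Phi_{\theta,t}\nu,\Phi_{\theta',t}\nu')+\|X_t-X'_t\|_2\le Ce^{Ct}\big(|\theta-\theta'|+|x-x'|+\mathsf d(\nu,\nu')\big).\tag{A.1}$$

*Start (2.2) from any points $x^0,\dots,x^N$, with $\mu^N_0=\nu$. Let $\bar X^0$ have law $\mathbf P_{\theta,x^0,\nu}$ and be driven by $W^0$. Then, for $q\ge2$,*

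$$\|X^0_t-\bar X^0_t\|_q+\|\mathsf d(\mu^N_t,\Phi_{\theta,t}\nu)\|_q+\|\mathsf d(\mu^N_{\underline t},\Phi_{\theta,t}\nu)\|_q\le C_qe^{C_qt}N^{-\kappa}.\tag{A.2}$$

*Proof.* Lift the processes to $\mathbb R^d$. Itô's formula and Gronwall's lemma give

$$\|X_t-X'_t\|_2\le Ce^{Ct}\Big\{|x-x'|+|\theta-\theta'|+\Big(\int_0^t\mathsf d(\Phi_{\theta,s}\nu,\Phi_{\theta',s}\nu')^2ds\Big)^{1/2}\Big\}.$$

For $t\le1$, integrate over an optimal coupling of $\nu$ and $\nu'$, square, and apply Gronwall's lemma again. Iterating over unit intervals bounds the distance between the flows. Substituting this bound into the display gives (A.1).

For (A.2), let $\bar X^i$ have law $\mathbf P_{\theta,x^i,\nu}$ and be driven by $W^i$. The empirical measure $\bar\mu^N_t$ of the independent variables $\bar X^1_t,\dots,\bar X^N_t$ has mean $\Phi_{\theta,t}\nu$. Partition the torus into cubes of side comparable to $N^{-\kappa}$ and apply Hoeffding's inequality in each cube. This gives

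$$\|\mathsf d(\bar\mu^N_t,\Phi_{\theta,t}\nu)\|_q\le C_q(N^{-\kappa}+N^{d\kappa-1/2})=2C_qN^{-\kappa}.$$

Put $e(t)=\max_{0\le i\le N}\mathbb E|X^i_t-\bar X^i_t|^q$. Then

$$\|\mathsf d(\mu^N_t,\Phi_{\theta,t}\nu)\|_q\le e(t)^{1/q}+C_qN^{-\kappa},\qquad\|X^i_t-X^i_{\underline t}\|_q\le C_q\sqrt\Delta\le C_qN^{-\kappa}.$$

Itô's formula therefore yields $e(t)\le C_q\int_0^t(e(s)+N^{-q\kappa})\,ds$, and Gronwall's lemma finishes the proof. ∎

**Lemma A.2.** *For all $y$, all $\Delta\ge0$ and all finite $N$,*

$$|\log p^\Delta_{\vartheta,\nu_\cdot}(y)-\log p^\Delta_{\vartheta',\nu'_\cdot}(y)|\le C\big(|\vartheta-\vartheta'|+D_T(\nu_\cdot,\nu'_\cdot)\big)R(y),\tag{A.3}$$

$$|\log p^N_\vartheta(y)-\log p^N_{\vartheta'}(y)|\le C\sqrt N\,|\vartheta-\vartheta'|\,R(y).\tag{A.4}$$

*Proof.* The $\tau$-derivative of the conditional log-density of $y$ is bounded by $CR(y)$, uniformly in the hidden path. We may therefore assume $\tau=\tau'$.

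Up to a common factor, the two densities are $\mathbb EG$ and $\mathbb E'G$. Here the expectations are under the two hidden laws, and

$$G=\exp\Big\{-\frac1{2\tau^2}\sum_{k\le T}|y_k-h(X_k)|^2\Big\}\in[e^{-CR(y)},1].$$

By Girsanov's theorem, $\mathbb EG=\mathbb E'[LG]$, where $L$ is the stochastic exponential of a martingale with bracket at most $C\epsilon^2T$. For (A.3) one has $\epsilon=|\theta-\theta'|+D_T(\nu_\cdot,\nu'_\cdot)$. For (A.4), the theorem is applied to all $N+1$ particles, and $\epsilon=\sqrt{N+1}\,|\theta-\theta'|$.

If $\epsilon>1/2$, the bounds on $G$ suffice. If $0<\epsilon\le1/2$, then $\|L\|_{1/\epsilon}\le e^{C\epsilon T}$. Hölder's inequality and $G\le1$ give

$$\mathbb EG\le e^{C\epsilon T}(\mathbb E'G)^{1-\epsilon}\le e^{C\epsilon R(y)}\,\mathbb E'G.$$

Exchanging the two laws completes the proof. ∎

Exponentially powerful tests are used for hidden Markov models in [5]. The next lemma constructs such tests without any ergodicity of the flow, and uniformly in $N$.

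**Lemma A.3.** *Let $\vartheta\notin[\theta_0]\times\{\tau_0\}$. There are a neighbourhood $\mathcal V$ of $\vartheta$, constants $c>0$ and $N_0$, and sets $A_T$ such that, for all large $T$,*

$$\mathbb P(Y\notin A_T)\le e^{-cT},\qquad\int_{A_T}p^N_{\vartheta'}(y)\,dy\le e^{-cT}\quad(\vartheta'\in\mathcal V,\ N_0\le N\le\infty).$$

*Proof.* Let $\mathcal K$ be the set of laws obtained from $\mathcal S_\theta$ by adding independent noise of level $\tau$. Define $\mathcal K^0$ from $\mathcal S^0$ and $\tau_0$ in the same way. Both sets are convex and weakly compact, being continuous affine images of sets of stationary distributions.

They are also disjoint. Under any law in $\mathcal K$, the first coordinate of $Y_1$ has log-moment generating function $\tau^2s^2/2+O(|s|)$. A common element thus forces $\tau=\tau_0$. Dividing characteristic functions by those of the noise then forces $\theta\in[\theta_0]$.

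Bounded Lipschitz functions of finitely many coordinates separate probability measures. By the Hahn–Banach theorem there is such a function $f(y_1,\dots,y_r)$ whose mean exceeds $2$ on $\mathcal K$ and is below $-2$ on $\mathcal K^0$. Put

$$f_n(y_1,\dots,y_n)=\frac1{n-r+1}\sum_{k=0}^{n-r}f(y_{k+1},\dots,y_{k+r}).$$

Write $\mathbf E_{\vartheta,x,\nu}$ for expectation under $\mathbf P_{\theta,x,\nu}$ with noise level $\tau$. We claim that, for all large $n$,

$$\mathbf E_{\vartheta,x,\nu}f_n>2\ \text{ on }\mathbb T^d\times\mathcal P,\qquad\mathbf E_{\vartheta_0,x,\nu}f_n<-2\ \text{ on }\mathbb T^d\times\mathcal O.\tag{A.5}$$

Suppose that the first inequality fails at points $(x_n,\nu_n)$ for infinitely many $n$. Average the laws of the chain started there over the times $0,\dots,n-r$. By compactness and the Feller property, these averages have a stationary limit point. Since $(x,\nu)\mapsto\mathbf E_{\vartheta,x,\nu}f$ is continuous, this limit gives an element of $\mathcal K$ under which $f$ has mean at most $2$, a contradiction. The second inequality is proved in the same way, because $\mathcal O$ is closed and forward invariant.

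Fix such an $n$, and let $B_j=f_n(y_{jn+1},\dots,y_{jn+n})$. In the model with parameter $\vartheta'$ and $N$ particles, condition on everything up to time $jn$. By Lemma A.1, the conditional mean of $B_j$ is within $C_n(|\vartheta-\vartheta'|+N^{-\kappa})$ of $\mathbf E_{\vartheta,X^0_{jn},\mu^N_{jn}}f_n$. It is therefore at least $1$ if $\mathcal V$ is small and $N_0$ is large.

Under $\mathbb P$ the conditional mean is at most $-2$, by (A.5). The $B_j$ are bounded, so Azuma's inequality gives both estimates for

$$A_T=\Big\{y:\sum_{0\le j<\lfloor T/n\rfloor}B_j\le0\Big\}.\qquad∎$$

**Lemma A.4.** *Suppose that either $N=\infty$ and $\overline{\mathsf H}=0$, or $N_T\to\infty$ and $\log N_T=o(T)$. If $\mathcal C$ is a compact set of parameters disjoint from $[\theta_0]\times\{\tau_0\}$, then almost surely*

$$\limsup_{T\to\infty}\frac1T\Big(\sup_{\vartheta\in\mathcal C}\log p^N_\vartheta(Y)-\log p_{\vartheta_0}(Y)\Big)<0.$$

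*Proof.* By compactness it suffices to treat one neighbourhood $\mathcal V$ from Lemma A.3. Fix $\epsilon>0$. We first find a deterministic set $\mathcal V_T\subset\mathcal V$ of size $e^{o(T)}$ such that

$$\sup_{\vartheta\in\mathcal V}\log p^N_\vartheta(y)\le\max_{\vartheta\in\mathcal V_T}\log p^N_\vartheta(y)+C\epsilon R(y).\tag{A.6}$$

For finite $N$, take an $\epsilon/\sqrt N$-net and use (A.4). Its size is $O((\sqrt N/\epsilon)^{d_\theta+1})=e^{o(T)}$.

For $N=\infty$, split $\mathcal V$ into finitely many sets of diameter at most $\epsilon$. In each, take a maximal subset whose flows are $\epsilon$-separated up to time $T$, in the sense of Section 2.4. The total size is at most $C_\epsilon\mathcal N(\epsilon,T)=e^{o(T)}$. By (A.1), the flow of any point is within $C\epsilon$ of that of its representative throughout $[0,T]$. Hence (A.3) gives (A.6).

For $\vartheta\in\mathcal V_T$, Markov's inequality and Lemma A.3 give

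$$\mathbb P\big(Y\in A_T,\ p^N_\vartheta(Y)\ge e^{-cT/2}p_{\vartheta_0}(Y)\big)\le e^{cT/2}\int_{A_T}p^N_\vartheta\le e^{-cT/2}.$$

Take a union bound over $\mathcal V_T$, add $\mathbb P(Y\notin A_T)$, and apply the Borel–Cantelli lemma. By (A.6), the upper limit over $\mathcal V$ is at most $-c/2+C\epsilon$. This is negative for small $\epsilon$. ∎

**Lemma A.5.** *Let $\theta_0$ be stable and $\delta>0$, and set $\Gamma=\{D_T(\mu^N,\bar\mu)\le2\delta\}$. There is a neighbourhood $\Theta_\delta$ of $\theta_0$, of radius at most $\delta$, such that for $\theta\in\Theta_\delta$, all large $T$ and $N$, and every $q\ge2$,*

$$\mathbb P_\theta(\Gamma)\ge(1-C_\delta N^{-2\kappa})^T,\qquad\mathbb P_\theta(\Gamma^c)\le C_{q,\delta}\,TN^{-q\kappa}.$$

*For $N=\infty$ the event $\Gamma$ is certain.*

*Proof.* Stability and (A.1) allow us to choose first $n\in\mathbb N$, and then $\Theta_\delta$, so that for all $\theta\in\Theta_\delta$ and $\nu\in\mathcal B$,

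$$\mathsf d(\Phi_{\theta,n}\nu,\bar\mu)\le\frac\rho2,\qquad\frac1n\int_0^n\mathsf d(\Phi_{\theta,t}\nu,\bar\mu)^2dt\le\frac{\delta^2}4.$$

Call the block $[jn,(j+1)n]$ good if $\mu^N_{(j+1)n}\in\mathcal B$ and the average of $\mathsf d(\mu^N_{\underline t},\bar\mu)^2$ over the block is at most $\delta^2$.

On $\{\mu^N_{jn}\in\mathcal B\}$, the conditional probability that this block is not good is at most $C_{q,\delta}N^{-q\kappa}$. This follows from (A.2), Jensen's inequality and Markov's inequality. The probability is zero for $N=\infty$.

Now $\mu^N_0\in\mathcal B$. For $T\ge n$, the event $\Gamma$ holds when the first $\lceil T/n\rceil$ blocks are good. Successive conditioning gives both bounds. ∎

The next lemma adapts the entropy and width argument of [14, Theorems 3.1 and 4.7]. Put $m^N_k(\theta)=\mathbb E_\theta[h(X^0_k)]$, so that $m^\infty_k(\theta)=\mu_{k,\theta}(h)$.

**Lemma A.6.** *Suppose that either $N=\infty$ and $\overline{\mathsf H}(h)>0$, or $\underline{\mathsf H}(h)>0$ and $\limsup T^{-1}\log N_T>0$. There are $\mathsf w>0$ and an infinite set $\mathcal T$, independent of $\vartheta_0$ and $\tau_\pm$, such that almost surely*

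$$\max_{\theta\in\Theta}\sum_{k\le T}\langle Z_k,m^N_k(\theta)\rangle\ge\mathsf wT\qquad\text{for all large }T\in\mathcal T.$$

*If $N=\infty$ and $\underline{\mathsf H}(h)>0$, one can take $\mathcal T=\mathbb N$. In the second case, $T^{-1}\log N_T$ is bounded away from zero on $\mathcal T$.*

*Proof.* We first find $a,\delta>0$ and $\mathcal T$ with the following property. For large $T\in\mathcal T$, at least $e^{aT}$ of the sequences $(m^N_k(\theta))_{k\le T}$ are pairwise more than $\delta$ apart in the supremum norm.

For $N=\infty$ this is the definition of the entropy. In the second case, choose $c>0$ for which $\mathcal T=\{T:N_T\ge e^{cT}\}$ is infinite. By (A.2), for small $\alpha>0$,

$$\sup_\theta\max_{k\le\alpha T}|m^N_k(\theta)-m^\infty_k(\theta)|\le Ce^{(C\alpha-c\kappa)T}\longrightarrow0\quad\text{along }\mathcal T.$$

Applying $\underline{\mathsf H}(h)>0$ at time $\lfloor\alpha T\rfloor$ gives the property.

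Next, partition the unit ball of $\mathbb R^{d_y}$ into $J$ cells of diameter at most $\delta$. Among the separated sequences, call $u'$ a neighbour of $u$ if $|u_k-u'_k|>\delta/2$ for at most $\beta T$ indices. Two neighbours of $u$ with the same exceptional indices, and the same cells at those indices, are within $\delta$ everywhere. They therefore coincide. For sufficiently small $\beta>0$, the number of neighbours of $u$ is thus at most

$$\sum_{j\le\beta T}\binom TjJ^j\le e^{aT/2}.$$

Greedy selection leaves at least $e^{aT/2}$ sequences at mutual Euclidean distance at least $(\delta/2)\sqrt{\beta T}$. Their norms are at most $\sqrt T$.

By (R3), the expectation of the maximum over these sequences is at least $2\mathsf wT$ for some $\mathsf w>0$. The maximum is below $\mathsf wT$ with probability at most $e^{-\mathsf w^2T/2}$. The Borel–Cantelli lemma concludes the proof. ∎

**Lemma A.7.** *Fix $y$ and $N\le\infty$, and put $Q(\theta)=\mathbb E_\theta\sum_{k\le T}|y_k-h(X^0_k)|^2$. Then*

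$$\log p^N_{\theta,\tau}(y)\ge-\frac{d_yT}2\log(2\pi\tau^2)-\frac{Q(\theta)}{2\tau^2}.\tag{A.7}$$

*Every maximizer $(\widehat\theta,\widehat\tau)$ of $p^N_\vartheta(y)$ satisfies*

$$\widehat\tau^{\,2}\le\max\Big\{\tau_-^2,\ \frac1{d_yT}\min_\theta Q(\theta)\Big\}.\tag{A.8}$$

*Proof.* Write $\beta=\tau^{-2}$ and

$$\Psi_\theta(\beta)=\log\mathbb E_\theta\exp\Big\{-\frac\beta2\sum_{k\le T}|y_k-h(X^0_k)|^2\Big\}.$$

The log-likelihood is $\frac{d_yT}2\log\frac\beta{2\pi}+\Psi_\theta(\beta)$. Jensen's inequality gives $\Psi_\theta(\beta)\ge-\beta Q(\theta)/2$, which is (A.7).

Suppose $\widehat\tau>\tau_-$. Then $\beta$ can be increased from $\widehat\beta=\widehat\tau^{-2}$, so the derivative of the log-likelihood at $\widehat\beta$ is nonpositive. The function $\Psi_{\widehat\theta}$ is convex and vanishes at zero. Also, $\widehat\theta$ maximizes $\Psi_\theta(\widehat\beta)$. Hence, for every $\theta$,

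$$\frac{d_yT}{2\widehat\beta}\le-\Psi'_{\widehat\theta}(\widehat\beta)\le-\frac{\Psi_{\widehat\theta}(\widehat\beta)}{\widehat\beta}\le-\frac{\Psi_\theta(\widehat\beta)}{\widehat\beta}\le\frac{Q(\theta)}2.\qquad∎$$

### A.4 Proofs of Theorems 3.1 and 3.2

**Theorem 3.1(1).** The MLE has likelihood at least $p_{\vartheta_0}(Y)$. For each $j\in\mathbb N$, apply Lemma A.4 to the parameters at distance at least $1/j$ from $[\theta_0]\times\{\tau_0\}$. Almost surely the MLE eventually avoids each of these sets. ∎

**Theorem 3.2(1).** The same argument applies once we show that, almost surely,

$$\liminf_{T\to\infty}\frac1T\big(\log p^N_{\vartheta_0}(Y)-\log p_{\vartheta_0}(Y)\big)\ge0.\tag{A.9}$$

Fix $\delta>0$. Lemma A.5 and (A.3) give, for large $T$,

$$\log p^N_{\vartheta_0}(Y)\ge T\log(1-C_\delta N^{-2\kappa})+\log p^\Delta_{\vartheta_0,\bar\mu}(Y)-C\delta R(Y),$$

$$\log p_{\vartheta_0}(Y)\le\log p^0_{\vartheta_0,\bar\mu}(Y)+C\delta R(Y).$$

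The densities $p^\Delta_{\vartheta_0,\bar\mu}$ and $p^0_{\vartheta_0,\bar\mu}$ belong to homogeneous hidden Markov models with the same observation density. Sum (R2) over the lattice $2\pi\mathbb Z^d$ and use (R1). This shows that the ratio of their hidden transition densities tends to one uniformly as $\Delta\to0$.

Therefore $p^\Delta_{\vartheta_0,\bar\mu}\ge(1-o(1))^Tp^0_{\vartheta_0,\bar\mu}$ pointwise. The lower limit in (A.9) is at least $-C\delta$, and $\delta$ is arbitrary. ∎

**Theorems 3.1(2) and 3.2(2).** We first produce a sensor when $\overline{\mathsf H}>0$. Choose $\epsilon$ with $\limsup T^{-1}\log\mathcal N(\epsilon,T)>0$. The set $\{(\mu,\mu'):\mathsf d(\mu,\mu')\ge\epsilon\}$ is compact, and Fourier coefficients separate measures. So there are finitely many sines and cosines which, normalized to form a sensor $h$, satisfy $\inf|\mu(h)-\mu'(h)|>0$ on this set. Then $\overline{\mathsf H}(h)>0$.

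We now treat both theorems together. Take $\mathsf w$ and $\mathcal T$ from Lemma A.6, and set $\tau_1=2/\mathsf w$. Let $\tau_0>\tau_1$, so that $\mathsf g=\tau_0\mathsf w-2>0$. All limits below are almost sure and taken along $\mathcal T$.

Substitute $y_k=h(X_k)+\tau_0Z_k$ into $Q$. Since $|h|\le1$,

$$Q(\theta)\le\tau_0^2\sum_{k\le T}|Z_k|^2+2\tau_0\sum_{k\le T}\langle Z_k,h(X_k)\rangle-2\tau_0\sum_{k\le T}\langle Z_k,m^N_k(\theta)\rangle+4T.$$

The second sum is $o(T)$, because $Z$ is independent of $X$. Lemma A.6 gives

$$\min_\theta Q(\theta)\le\tau_0^2\sum_{k\le T}|Z_k|^2-2\mathsf gT+o(T).\tag{A.10}$$

By (A.8) and the law of large numbers,

$$\limsup\,(\widehat\tau^N_T)^2\le\max\{\tau_-^2,\ \tau_0^2-2\mathsf g/d_y\}.$$

This proves property (a).

For property (b), let

$$\Lambda_T=-\frac{d_yT}2\log(2\pi\tau_0^2)-\frac12\sum_{k\le T}|Z_k|^2$$

be the true conditional log-density of $Y$ given $X$. By (A.7) and (A.10),

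$$\max_\vartheta\log p^N_\vartheta(Y)\ge\Lambda_T+\mathsf gT/\tau_0^2-o(T).\tag{A.11}$$

We show that parameters near a stable $\theta_0$ cannot reach this value. For any deterministic probability densities $f_T$, one has $\mathbb E[f_T(Y)e^{-\Lambda_T}]=1$. Markov's inequality and the Borel–Cantelli lemma then give

$$\log f_T(Y)\le\Lambda_T+o(T).\tag{A.12}$$

Fix $\delta>0$ and a finite $\delta$-net $\{\tau^i\}$ of $[\tau_-,\tau_+]$. Split the expectation $p^N_\vartheta=\mathbb E_\theta[p^\Delta_{\vartheta,\mu^N}]$ according to the event $\Gamma$ of Lemma A.5. By (A.3), for all $\theta\in\Theta_\delta$ and all $\tau$,

$$p^N_{\theta,\tau}(Y)\le e^{C\delta R(Y)}\max_ip^\Delta_{(\theta_0,\tau^i),\bar\mu}(Y)+C^T\,\mathbb P_\theta(\Gamma^c).$$

The last term is zero if $N=\infty$. Otherwise $N\ge e^{cT}$ on $\mathcal T$, while $\Lambda_T\ge-CT$ eventually. Taking $q$ large in Lemma A.5 makes the last term eventually smaller than $e^{\Lambda_T}$, uniformly in $\theta\in\Theta_\delta$. With (A.12), we obtain

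$$\sup_{\theta\in\Theta_\delta,\ \tau}\log p^N_{\theta,\tau}(Y)\le\Lambda_T+C\delta T+o(T).$$

Choose $\delta$ with $C\delta<\mathsf g/\tau_0^2$. By (A.11), every maximizer eventually has its $\theta$-component outside $\Theta_\delta$. This proves (b). ∎

### A.5 Proof of Corollary 3.1

The map $(\theta,\nu)\mapsto(\theta,\Phi_{\theta,1}\nu)$ is continuous on $\Theta\times\mathcal P$. Its topological entropy is at least $\overline{\mathsf H}$, since separated parameters give separated orbits. Each of its ergodic measures is carried by a single fibre $\{\theta\}\times\mathcal P$. Thus (R4) gives

$$\overline{\mathsf H}\le\sup_\theta h_{\rm top}(\Phi_{\theta,1}),$$

and the first assertion follows from Theorem 3.1.

In the gradient case, consider the free energy

$$\mathcal F(\varrho)=\frac{\sigma^2}2\int\varrho\log\varrho+\int V_\theta\varrho+\frac12\int(U_\theta*\varrho)\varrho.$$

By (R1) it is bounded on $\Phi_{\theta,1}(\mathcal P)$. At positive times its derivative along the flow is

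$$-\int\varrho\,\Big|\nabla\Big(\frac{\sigma^2}2\log\varrho+V_\theta+U_\theta*\varrho\Big)\Big|^2,$$

which vanishes only at equilibria. Under any invariant measure, $\mathcal F\circ\Phi_{\theta,1}$ and $\mathcal F\circ\Phi_{\theta,2}$ have the same mean. Such a measure is therefore carried by equilibria and has zero entropy. Apply (R4).

The Kuramoto flow with $\omega=0$ is of gradient type, with $U=K\cos$. For general $\omega$, the flow is this one composed with rotation by $\omega t$. Rotations commute with it and are isometries of $\mathcal P$, so the topological entropy is unchanged. ∎

### A.6 Proof of Theorem 4.1

We need positive entropy to survive small time-dependent errors. The argument lifts orbits to a covering space, as in Manning [13].

**Lemma A.8.** *There are a smooth curve $\gamma:[0,3]\to M$ and constants $\eta,\delta,c>0$ with the following property. Let $t_1\in(0,1]$. Let $v_\theta(t)$ be continuous on $[1,3]\times[t_1,\infty)$ and $C^1$ in $t$, and suppose that*

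$$|v_\theta(t_1)-\gamma(\theta)|\le\eta,\qquad|\dot v_\theta-F(v_\theta)|\le\eta\ \text{ whenever }v_\theta\in\mathcal U.$$

*Then, for every $T$, there are at least $ce^{\lambda T/2}$ parameters in $[1,3]$, any two of which satisfy $\max_{1\le k\le T}|v_\theta(k)-v_{\theta'}(k)|>\delta$.*

*Proof.* Choose $\iota>0$ so that the covering $\widetilde M\to M$ preserves all distances not exceeding $\iota$. Choose $r>0$ with $3re^\lambda\le\iota/2$, and let $\gamma(\theta)$ be the image of $(r\theta,0,0)$. We take $\eta$ sufficiently small in terms of $r$, $\iota$ and $\mathcal U$.

By (4.1), $v_\theta$ stays within distance $\eta$ of $M$, and the velocity of $\Pi v_\theta$ differs from $\partial_s$ by at most $C\eta$. Lift $\Pi v_\theta$ to a curve $(z_{1,\theta},z_{2,\theta},s_\theta)$ starting within $C\eta$ of $(r\theta,0,0)$. This lift is continuous in $\theta$, and

$$|\dot s_\theta-1|\le C\eta,\qquad|\dot z_{1,\theta}|\le C\eta e^{-\lambda s_\theta}.$$

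For small $\eta$ it follows that $s_\theta(t)\ge t/2-1$ and $|z_{1,\theta}(T)-r\theta|\le r/2$. By the intermediate value theorem, the values $z_{1,\theta}(T)$ cover $[3r/2,5r/2]$.

Choose $\delta$ so that points of $\mathcal U$ at distance at most $\delta$ have projections within $3r$ in $M$. Suppose that $|v_\theta(k)-v_{\theta'}(k)|\le\delta$ for $1\le k\le T$. At time $t_1$ the two lifts are within $3r$ of each other.

Over a time interval of length at most one, the flow of $\partial_s$ expands distances by at most $e^\lambda$, and each lift deviates from that flow by at most $C\eta$. At the next integer time the lifts are thus within $3re^\lambda+C\eta\le\iota$. Their distance then equals that of their projections, which is at most $3r$. By induction the lifts are within $3r$ at time $T$. The form of the metric now gives

$$|z_{1,\theta}(T)-z_{1,\theta'}(T)|\le3re^{3\lambda r}e^{-\lambda s_\theta(T)}\le C_1e^{-\lambda T/2}.$$

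Parameters whose values $z_{1,\theta}(T)$ are spaced by $2C_1e^{-\lambda T/2}$ in $[3r/2,5r/2]$ are therefore separated as required. ∎

**Part 1.** For $\theta\in[1,3]$ put

$$v_\theta(t)=\gamma(\theta)+\epsilon^{-1}\big(\mathbb E_\theta\sin X^{(j)}_t\big)_{1\le j\le6},\qquad\phi(x)=\frac{\zeta^2}{\cos^2x+\zeta^2}\in(0,1].$$

Then $v_\theta(0)=\gamma(\theta)$, and $v$ is jointly continuous by (A.1). The interaction term in (4.3) equals $\langle w(X^{(0)}_t),v_\theta(t)\rangle$. Itô's formula gives

$$\dot v_\theta=-\frac{v_\theta}2+\sum_i\mathbb E_\theta[\chi_i(X^{(0)}_t)]\,g_i(\langle w_i,v_\theta\rangle)+e_\theta(t),\qquad|e_\theta(t)|\le C_2\max_{1\le j\le 6}\mathbb E_\theta\phi(X^{(j)}_t),\tag{A.13}$$

where $C_2$ does not depend on $\varsigma,\zeta,\epsilon$. We choose the constants in the following order.

First, (A.13) bounds $|\dot v_\theta|$ by $|v_\theta|/2$ plus a constant independent of $\varsigma,\zeta,\epsilon$. Choose $t_1\in(0,1]$ so that $|v_\theta(t_1)-\gamma(\theta)|\le\eta$.

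Second, $X^{(0)}_t=\theta t+\varsigma W^{(0)}_t$ modulo $2\pi$. Hence $\mathbb E_\theta\chi_i(X^{(0)}_t)\to1$ as $\varsigma\to\infty$, uniformly in $t\ge t_1$ and in $\theta$. Choose $\varsigma$ so that replacing these expectations by $1$ changes (A.13) by at most $\eta/3$.

Third, for a given $\zeta$, take $\epsilon$ so small that $|a^{(j)}_\theta|\le1$ for $1\le j\le6$. Apply Girsanov's theorem and the Cauchy–Schwarz inequality on the interval $[(t-1)^+,t]$. They bound $\mathbb E_\theta\phi(X^{(j)}_t)$ by an absolute constant times the square root of the corresponding expectation for a driftless Brownian motion.

That expectation is $O(\zeta)$, uniformly in $t$. For $t\ge1$, the unit-time heat kernel is bounded and $\int\phi=O(\zeta)$. For $t<1$, the heat kernel started at $0$ is uniformly bounded on $\{|\cos x|\le1/2\}$, and $\phi\le4\zeta^2$ elsewhere. We can therefore choose $\zeta$, and then $\epsilon$, so that $|e_\theta(t)|\le\eta/3$.

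Together with (4.2), these choices verify the hypotheses of Lemma A.8. Split $[1,3]$ into finitely many intervals on each of which $\gamma$ varies by at most $\delta/2$. One of them contains a fixed fraction of the $ce^{\lambda T/2}$ separated parameters. Any two of these satisfy

$$\max_{k\le T}|\mu_{k,\theta}(h)-\mu_{k,\theta'}(h)|>\frac{\epsilon\delta}{2\sqrt7}.$$

Hence $\underline{\mathsf H}(h)\ge\lambda/2$.

**Part 2.** With the constants now fixed,

$$|b_\theta(x,\mu)-b_\theta(x,\mu')|\le C\psi(\theta)\|\mu-\mu'\|_{\rm TV}.$$

Put $u_t=\|\Phi_{\theta,t}\nu-\Phi_{\theta,t}\nu'\|_{\rm TV}$ and $u^*=\sup_{t\le1}u_t$. Change first the initial law and then the flow inserted in the drift. Girsanov's theorem and Pinsker's inequality control the second change. By (R1), the first change contracts by a factor $1-\alpha<1$ at time one, uniformly in $\theta$. Thus

$$u^*\le u_0+C\psi(\theta)u^*,\qquad u_1\le(1-\alpha)u_0+C\psi(\theta)u^*.$$

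For all sufficiently small $\theta$, these give $u^*\le2u_0$ and $u_1\le(1-\alpha/2)u_0$. The map $\Phi_{\theta,1}$ then has a unique fixed point. It is an equilibrium, because $\Phi_{\theta,t}$ commutes with $\Phi_{\theta,1}$. It attracts all of $\mathcal P$ uniformly and exponentially fast in total variation, and hence in $\mathsf d$.

**Part 3.** From any initial state,

$$\mathbb E_\theta\,e^{\mathrm i(X^{(0)}_{k+1}-X^{(0)}_k)}=e^{\mathrm i\theta-\varsigma^2/2}.$$

The signal determines $e^{\mathrm iX^{(0)}_k}$, and $\Theta\subset[0,\pi)$. Hence $[\theta_0]=\{\theta_0\}$.

Regard the first two coordinates of $Y_k$ as a complex number $\mathsf y_k$. The variables $\mathsf y_{k+1}\overline{\mathsf y_k}$ have mean $e^{\mathrm i\theta_0-\varsigma^2/2}/7$ and bounded variance, and they are uncorrelated at lags of two or more. Consequently

$$\arg\sum_{k<T}\mathsf y_{k+1}\overline{\mathsf y_k}=\theta_0+O_{\mathbb P}(T^{-1/2}).\qquad∎$$
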